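# Tight Expansion Bounds for Online A\* Tie-Breaking on Manhattan Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

A tie-breaking strategy for A\* is *online* if it learns about obstacles only through expansions. We determine, up to a constant factor, how many final-plateau expansions such strategies need on four-neighbor unit-cost grids with one goal and Manhattan distance. If the optimal cost is $C$ and at most $K$ cells are blocked, $1\le K\le C^2$, then the worst-case expected count of the best randomized online strategy is
$$\Theta\bigl(C+K\log(2C^2/K)\bigr).$$
For every fixed $\varepsilon\in(0,1]$, the lower bound persists when the heuristic is perfect at all states with $h\le(1-\varepsilon)C$. For $K=\Theta(C)$, the best worst-case ratio to the minimum expansion count is therefore $\Theta(\log C)$. In contrast, one wall of $C/2$ cells forces ratio $\Omega(C)$ on nine standard strategies simultaneously. We also give a deterministic online strategy with $O((C+K)\log^4(2C))$ final-plateau expansions. All bounds count expansions, not the time spent selecting them.

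## 1 Introduction

A\* expands a state with minimum $f=g+h$, where $g$ is the best known cost from the start and $h$ is a heuristic estimate of the cost to the goal (Hart et al., 1968). With a consistent heuristic and optimal cost $C$, tie-breaking affects the expanded set only on the final plateau $f=C$.

Asai and Fukunaga (2017) studied this effect experimentally, and Corrêa et al. (2018) described an expansion-minimal rule that uses exact remaining costs. Fukunaga (2026) proved that nine standard strategies are pairwise incomparable. He also constructed Manhattan grids with $C=2m+4$ and $2m+2$ blocked cells on which low-$h$ FIFO and low-$h$ LIFO differ by a factor $\Theta(m)$. On the positive side, he showed that low-$h$ is expansion-minimal in unit-cost search, with $h>0$ at non-goals, if the final plateau is entered within a region near the goal where $h$ is perfect.

A Manhattan plateau has $O(C^2)$ states, so the ratio in that grid example has the largest possible order. However, the example concerns two particular rules. It leaves open how much of the loss is unavoidable for a strategy that does not know the map. To our knowledge, this has not been determined. We answer the question for four-neighbor unit-cost grids with one goal, Manhattan distance, and at most $K$ blocked cells, in terms of
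$$\Phi(C,K)=C+K\log_2(2C^2/K),\qquad 1\le K\le C^2 .$$

Our first contribution consists of lower bounds. A diagonal wall with one opening makes all nine standard strategies expand $\Omega(C^2)$ states in expectation on the same instance (Theorem 1). An array of such walls forces $\Omega(\Phi(C,K))$ expected expansions on *every* online strategy, although $C$ expansions would suffice (Theorem 2). This holds even if $h$ is perfect for $h\le(1-\varepsilon)C$, with $\varepsilon>0$ fixed. Thus the low-$h$ guarantee has no analogue when the perfect region falls short of plateau entry by a fixed fraction.

Our second contribution is a matching upper bound. One randomized online strategy, which knows neither $C$ nor $K$, makes at most $72\,\Phi(C,K)$ expected final-plateau expansions on every such grid (Theorem 3). The optimal worst-case ratio to the minimum expansion count is thus bounded exactly when $K=O(C/\log C)$. It is $\Theta(\log C)$ when $K=\Theta(C)$, as in Fukunaga's example.

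Our third contribution is a deterministic online strategy with $O((C+K)\log^4(2C))$ final-plateau expansions (Theorem 4). For $K\ge C$, this is within a polylogarithmic factor of the lower bound.

## 2 Preliminaries and Known Expansion Bounds

This section fixes the grid model and the information available to a strategy, and then states the classical bounds that we use.

### 2.1 Search model

An instance consists of a finite rectangle of cells in $\mathbb Z^2$, a set of blocked cells in it (*obstacles*), and distinct free cells $s$ and $G$ joined by a path. The states are the free cells. Moves between orthogonal neighbors cost one, and $h$ is the Manhattan distance to $G$. Let $g^*(v)$ be the distance from $s$, let $f^*=g^*+h$, and let $C=g^*(G)$. The heuristic is *perfect* at $v$ if $h(v)$ is the true distance from $v$ to $G$.

We use the conventions of Fukunaga (2026). The states of OPEN with minimum $f$ are *eligible*. If $G$ is eligible, it is selected and the search ends, and this is not counted as an expansion. Otherwise the strategy selects an eligible state for expansion. The four directions are generated in a fixed order. An entry whose $g$-value improves keeps its first-insertion timestamp.

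### 2.2 Online tie-breaking

An *online* strategy knows the rectangle, $s$, $G$, and the whole history of the run, including cell coordinates. It may use random bits and unlimited computation. It learns whether any other cell is free only when a neighbor of that cell is expanded. Expectations are taken over the random bits, with the instance fixed.

The nine *standard* strategies are FIFO, LIFO, and uniform RANDOM selection, each used alone, after a preference for low $h$, or after a preference for high $h$. All nine are online.

### 2.3 Compulsory and final-plateau expansions

Let $S_<$ and $S_=$ be the sets of non-goal states with $f^*<C$ and $f^*=C$, respectively.

**Lemma 1** (Dechter and Pearl, 1985; see Fukunaga, 2026, Lemma 1 and Proposition 1). *In every run, the minimum $f$-value never decreases, and each state is expanded at most once, with $g=g^*$. The run expands all of $S_<$ and then a subset of $S_=$. The minimum expansion count over all tie-breaking choices is $X_{\min}=|S_<|+\ell^*$, where $\ell^*$ is the least number of states of $S_=$ on an optimal path.*

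Let $X_\tau$ be the expansion count of strategy $\tau$. Its number of final-plateau expansions is $Y_\tau=X_\tau-|S_<|$. Every run expands the non-goal states of an optimal path, so $X_{\min}\ge C$. If $h(s)=C$, then $S_<$ is empty, $Y_\tau=X_\tau$, and $X_{\min}=C$.

## 3 Lower Bounds on the Final Plateau

In this section, $s=(0,0)$ and $G$ are the lower-left and upper-right corners of the map, and $h(s)=C$. The *level* of $(x,y)$ is $x+y$. A path is *monotone* if it moves only right and up. An unexpanded free cell other than $s$ is eligible exactly when its left or lower neighbor has been expanded.

### 3.1 One wall against the standard strategies

**Theorem 1** (Simultaneous quadratic cost). *Let $n$ be a positive multiple of $16$. On the map $\{0,\dots,n\}^2$, block every cell of level $n$ except $z=(n/4,3n/4)$. This instance has $n$ obstacles and $X_{\min}=C=2n$. For every successor order, each of the nine standard strategies has $\mathbb E[X_\tau]=\Omega(n^2)$.*

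*Proof.* A monotone path through $z$ has cost $2n=h(s)$. FIFO and the three high-$h$ strategies proceed level by level below the wall. They expand all $n(n+1)/2$ cells there.

Next consider LIFO and the three low-$h$ strategies. Suppose that the first cell of some level $t\le n-2$ has just been expanded. Its right and upper neighbors are then the newest eligible entries, and they are the only generated cells of level $t+1$. One of them is selected next. Hence the three deterministic strategies start along an axis, and low-$h$ RANDOM starts along a uniformly random monotone path.

Let $v$ be the cell of level $7n/8$ on this initial path. If $v$ lies on an axis, no monotone path leads from $v$ to $z$. The same is true if its first coordinate is at least $7n/16$, which has probability at least $1/2$ for the random path.

In these cases, let $V$ be the set of cells monotonically reachable from $v$. All of them lie below the wall, and $|V|\ge n^2/128$. Expansions in $V$ make no cell outside $V$ eligible. Each cell of $V\setminus\{v\}$ has smaller $h$, and receives a later timestamp, than every eligible cell outside $V$. The strategy therefore expands all of $V$.

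For RANDOM, give each cell an independent exponential delay of mean one. Expand the cell once it has been eligible for that long. By memorylessness, this reproduces uniform selection. The expansion time of a cell is the minimum total delay on a monotone path to it.

There are $2^{n-1}$ monotone paths to level $n-1$, each with $n$ cells. The probability that a cell of that level is expanded by time $n/8$ is therefore at most
$$2^{n-1}\frac{(n/8)^n}{n!}\le(e/4)^n .$$
Outside this event, the search is still running at time $n/8$. A fixed monotone path to a cell of level below $n/16$ has expected total delay at most $n/16$. By Markov's inequality, each such cell is expanded with probability at least $1/2-(e/4)^n$. There are at least $n^2/512$ such cells. ∎

### 3.2 A room construction against every online strategy

A strategy can avoid most cells below a diagonal wall. It cannot walk along the wall, however, because only monotone moves stay on the plateau. The next construction exploits this restriction in many rooms at once.

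Let $k\ge1$, $w\ge4$, and $C\ge4kw$ be integers, and put $G=(\lceil C/2\rceil,\lfloor C/2\rfloor)$. For $0\le i,j<k$, the *room* with apex $a_{ij}=(2wi,2wj)$ is
$$a_{ij}+\{(x,y):x,y\ge0,\ x+y<w\}.$$
Let $A$ be the union of the rooms, the row segment from $s$ to $a_{k-1,0}$, and the column segments from $a_{i,0}$ to $a_{i,k-1}$. Let $B$ be the set of cells outside $A$ that are right or upper neighbors of cells of $A$. The *doors* are the $k^2(w-2)$ cells
$$a_{ij}+(x,w-x),\qquad 1\le x\le w-2 ,$$
all of which belong to $B$. For a door $z$, the instance $I_z$ has obstacle set $B\setminus\{z\}$.

```
# . . . . . . . # . . . . .
o z . . . . . . o z . . . .
o o z . . . . . o o z . . .
o o o # . . . . o o o # . .
o o o o # . . . o o o o # .
o # . . . . . . o # . . . .
o # . . . . . . o # . . . .
o # . . . . . . o # . . . .
o # . . . . . . o # . . . .
o z . . . . . . o z . . . .
o o z . . . . . o o z . . .
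o o o # # # # # o o o # . .
s o o o o o o o o o o o # .
```

*Figure 1: The lower-left part of the map for $k=2$ and $w=4$. The cells `s` and `o` form $A$, and the cells `#` and `z` form $B$. Exactly one door `z` is free.*

**Lemma 2** (Room construction). *Each $I_z$ has optimal cost $C=h(s)$ and at most $4k^2w$ obstacles, all of level less than $4kw$. For every online strategy $\tau$, some $I_z$ satisfies*
$$\mathbb E[X_\tau]\ge\tfrac14\,k^2w\ln(w/2).$$

*Proof.* Each room contributes at most the $w+1$ cells $a_{ij}+(x,w-x)$, $0\le x\le w$, to $B$. There are at most $2w(k-1)(k+1)$ segment cells outside the rooms. Each contributes at most one cell, which lies in row $1$ or in a column $2wi+1$. Thus $|B|\le4k^2w$, and all coordinates in $B$ are less than $2kw$.

From a door of room $(i,j)$, move right to column $2wi+w+1$, up to the top row, and right to $G$. By the description above, this path meets no other cell of $B$. The door is monotonically reachable from $s$ through $A$, so the optimal cost is $C$.

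First let $\tau$ be deterministic. Let $t(z)$ be the index of the first expansion of a neighbor of $z$ in the run on $I_z$. A free monotone path can leave $A$ only through $z$, so the first $t(z)$ expansions lie in $A$. The runs on $I_z$ and $I_{z'}$ select the same cells up to and including the first neighbor of either door.

Order the doors as $z_1,\dots,z_N$ by nondecreasing $t$. It follows that the first $t(z_q)$ expansions on $I_{z_q}$ include a neighbor of each of $z_1,\dots,z_q$.

The neighbors of a door in $A$ lie in its room, at distance $w-1$ from the apex. Every expanded cell is reached by a monotone path of previously expanded cells. Within $A$, such a path can enter a room only at its apex. So for each of these $q$ doors and each $1\le d\le w$, some expanded cell of its room lies $d$ monotone steps before the door.

That cell is at distance $w-d$ from the apex, and it serves at most $d+1$ doors of the room. Different values of $d$ give different cells. Hence
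$$X_\tau(I_{z_q})\ge\sum_{d=1}^{w}\frac{q}{d+1}\ge q\ln(w/2).$$
The average of $q$ is $(N+1)/2\ge k^2w/4$. This proves the bound for a uniformly random door. For randomized $\tau$, average also over its random bits, and then choose a door attaining at least the average. ∎

**Theorem 2** (Online lower bound). *For every $\varepsilon\in(0,1]$ there is $c_\varepsilon>0$ with the following property. For all integers $C\ge1$ and $1\le K\le C^2$, and every online strategy $\tau$, there is an instance such that:*

1. *there are at most $K$ obstacles, and the optimal cost, $h(s)$, and $X_{\min}$ all equal $C$;*
2. *$h$ is perfect at every state with $h\le(1-\varepsilon)C$;*
3. *$\mathbb E[Y_\tau]\ge c_\varepsilon\,\Phi(C,K)$.*

*Proof.* Implied constants may depend on $\varepsilon$. We always have $X_\tau\ge C$, so the empty map suffices if $C$ is bounded or $K\le\sqrt C$. Otherwise it is enough to prove a bound $\Omega(K\log(2C^2/K))$.

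Put $D=\varepsilon C$. We apply Lemma 2 with $4k^2w\le K$ and $4kw\le D$. The first inequality gives property 1. The second gives property 2, because no obstacle has level $D$ or more.

If $\sqrt C<K\le D$, take $k=1$ and $w=\lfloor K/4\rfloor$. Lemma 2 gives $\Omega(K\log K)=\Omega(K\log C)$.

If $D<K\le D^2/64$, take $k=\lfloor K/D\rfloor$ and $w=\lfloor D/(4k)\rfloor$. Then $4k^2w\le kD\le K$, while $k^2w\ge K/16$ and $w\ge D^2/(8K)\ge8$. Lemma 2 gives
$$\mathbb E[X_\tau]\ge\frac K{64}\ln\frac{D^2}{16K}.$$
The logarithm is at least $\ln4$, and it differs from $\ln(2C^2/K)$ by the constant $\ln(32/\varepsilon^2)$. The required bound follows.

If $K>D^2/64$, use the preceding case with $\lfloor D^2/64\rfloor$ in place of $K$. This gives $\Omega(C^2)$, and $\Phi(C,K)=O(C^2)$. ∎

**Scope of the lower bound.** The proof applies even if $\tau$ is told $C$, $K$, and the whole map except the identity of the free door. These instances enter the final plateau at $h=C$. If $h$ were perfect on the plateau up to that value, every low-$h$ strategy would make exactly $C$ expansions (Fukunaga, 2026, Corollary 1). By Theorems 2 and 3, perfection up to $(1-\varepsilon)C$ improves the optimal worst-case count by at most a constant factor.

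## 4 A Matching Randomized Strategy

We now allow arbitrary instances, including those with $h(s)<C$. Place $G$ at the origin. From here on, the *level* of a cell is its $h$-value.

### 4.1 Selecting states backward from the goal

The strategy does not know $C$, so it treats every $f$-layer in the same way. When the minimum $f$-value first equals $F$, let $Z$ be the set of states that are closed or eligible. Keeping $Z$ fixed, process the four closed quadrants in turn.

By reflection, let the current quadrant be $Q=\{(x,y):x,y\ge0\}$. The *outer neighbors* of $(x,y)$ are $(x+1,y)$ and $(x,y+1)$. One of them is *preferred*, according to a rule specified later. An *inward* move decreases $h$. For the analysis, let $W$ be the set of cells reachable from $Z\cap Q$ by zero or more inward moves through free cells.

Inward moves do not increase $f^*$, so $h\le f^*\le F$ on $W$. They also stay within the map. Therefore:

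$$\text{an inward move from }W\text{ ends in }W\text{ or at an obstacle.}\tag{1}$$

The strategy calls $\mathrm{Reach}(G)$, where $\mathrm{Reach}(v)$ is the following procedure.

1. If $h(v)>F$, return false.
2. If $v\notin Z$, call Reach on the preferred outer neighbor. If that call returns false, call Reach on the other outer neighbor. If both calls return false, or if $v$ has still not been generated, return false.
3. Select $v$ unless it is closed, and return true.

Within one quadrant of one layer, the procedure is executed at most once per cell, and later calls return the stored answer. Goal preference may end the search at any time. If all four quadrants are completed, the rest of the layer is selected by FIFO.

**Lemma 3** (Correctness). *For any preference rule, a completed call $\mathrm{Reach}(v)$ returns true exactly when $v\in W$, and every selected state is eligible. When $F=C$, the search ends during one of the four calls $\mathrm{Reach}(G)$.*

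*Proof.* Use induction on decreasing $h$. The claims are immediate if $h(v)>F$ or $v\in Z$. Any other cell $v$ belongs to $W$ exactly when it is free and has an outer neighbor in $W$.

If the call on an outer neighbor $u$ returns true, then $u$ has been expanded. So $v$ is free exactly when it has been generated. In that case $f(v)\le f^*(u)\le F$, and $v$ is closed or eligible.

Now let $F=C$, and let $v$ be the first state with $f^*=C$ on an optimal path. Either $v=s$ or its predecessor lies in $S_<$, so $v\in Z$. Exactly $h(v)$ moves remain on the path, so all of them are inward. Thus $G\in W$ for a quadrant containing $v$, and $G$ is selected by the end of that quadrant. ∎

For the rest of the analysis, fix one quadrant of the layer $F=C$, and suppose that there are at most $K$ obstacles.

The *call path* of $v$ is the sequence of active calls when $\mathrm{Reach}(v)$ is executed. It is a monotone path from $G$ to $v$. A *deviation* is a step of this path to a non-preferred neighbor. By Lemma 3:

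$$\text{at every deviation, the preferred neighbor lies outside }W.\tag{2}$$

A *border edge* is a pair of adjacent cells of $\mathbb Z^2$ with exactly one cell in $W$.

**Lemma 4** (Border size). *There are at most $4(C+1+K)$ border edges. At most $2(C+1+K)$ cells of $W$ have an outer neighbor outside $W$.*

*Proof.* Split each row of $W$ into maximal runs of consecutive cells. By (1), each run starts at $x=0$ or immediately to the right of an obstacle. Since $W$ meets at most $C+1$ rows, there are at most $C+1+K$ runs. The same holds for columns. Each run has two border edges in its own direction, and one outer end. ∎

### 4.2 Dyadic preferences

At the start of a layer, put $m=\lceil\log_2F\rceil$ and draw $a$ uniformly from $\{0,\dots,2^m-1\}$. For an integer $i$, let $r(i)$ be the largest $j\le m$ such that $2^j$ divides $i+a$. The *rank* of $(x,y)$ is $\max\{r(x),r(y)\}$.

At $(x,y)$, prefer $(x,y+1)$ if $r(x)\ge r(y)$, and prefer $(x+1,y)$ otherwise. Thus a call prefers to stay on whichever of its row and column has the larger value of $r$.

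For $1\le j\le m$, the events $r(i)\ge j$ and $r(i)=j-1$ each have probability $2^{-j}$. Any $2^j$ consecutive integers include exactly one with $r=j-1$. Hence a square of side $2^j$ has at most $2^{j+1}$ cells of rank $j-1$.

**Lemma 5** (Cost of one rank). *For $1\le j\le m$, let $U_j$ be the set of cells of rank $j-1$ on which Reach is executed and whose two outer neighbors both lie in $W$. Then $\mathbb E|U_j|\le2^{j+1}+8K$.*

*Proof.* Let $v=(x,y)\in U_j$. Let $x_0<x$ and $y_0<y$ be the largest integers with $r(x_0)\ge j$ and $r(y_0)\ge j$. Then $x-x_0<2^j$ and $y-y_0<2^j$. If both $x_0$ and $y_0$ are negative, then $v\in[0,2^j)^2$. This accounts for at most $2^{j+1}$ cells.

Otherwise the call path starts outside the region $\{(x',y'):x'>x_0,\ y'>y_0\}$ and later enters it. Suppose that it enters horizontally, from $(x_0,y')$ with $y_0<y'\le y$. Since $r(y')<j\le r(x_0)$, this step is a deviation. By (2), $(x_0,y'+1)\notin W$.

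On the other hand, $(x,y+1)\in W$. Follow the inward path from this cell left to $(x_0,y+1)$, and then down to $(x_0,y'+1)$. By (1), the path contains an obstacle $(p,q)$. This obstacle satisfies $p<x<p+2^j$ and one of the following conditions:

- (a) $y=q-1$;
- (b) $r(p)\ge j$ and $q\le y<q+2^j$.

Now fix an obstacle $(p,q)$, and count all cells of rank $j-1$ that satisfy these conditions.

In case (a), there are at most $2^j$ cells if $r(q-1)=j-1$, and at most one otherwise. The expected number is at most $2$. In case (b), there are at most $2^{j+1}$ cells, and there are none unless $r(p)\ge j$. The expected number is again at most $2$.

Vertical entry is symmetric. Each obstacle therefore accounts for at most $8$ cells in expectation. ∎

**Theorem 3** (Matching upper bound). *The strategy $\tau$ with dyadic preferences is online. On every instance with optimal cost $C$ and at most $K$ obstacles, $1\le K\le C^2$, it satisfies $\mathbb E[Y_\tau]\le72\,\Phi(C,K)$.*

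*Proof.* The procedure uses only coordinates, random bits, and the history of the run, so it is online. Put
$$J=\min\bigl\{m,\lceil\log_2(C^2/K)\rceil\bigr\}.$$
All cells selected in the fixed quadrant lie in $W$. We count them in three groups.

By Lemma 4, at most $4C+2K$ of them have an outer neighbor outside $W$.

The quadrant has $(C+1)(C+2)/2\le3C^2$ cells with $h\le C$. Each has rank at least $J$ with probability at most $2^{1-J}$. The expected number of cells of rank at least $J$ is thus at most $6C^2/2^J\le6C+6K$.

Every remaining selected cell belongs to $U_1\cup\dots\cup U_J$. By Lemma 5, their expected number is at most
$$2^{J+2}+8KJ\le8C+8K\log_2(2C^2/K).$$

Since $\log_2(2C^2/K)\ge1$, the three bounds sum to at most $18\,\Phi(C,K)$. By Lemma 3, the four quadrants account for all final-plateau expansions. ∎

**Corollary 1** (Optimal expansion ratio). *For $1\le K\le C^2$,*
$$\inf_\tau\ \sup_I\ \frac{\mathbb E[X_\tau(I)]}{X_{\min}(I)}=\Theta\Bigl(1+\frac KC\log\frac{2C^2}K\Bigr),$$
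*where $\tau$ ranges over randomized online strategies and $I$ over instances with optimal cost $C$ and at most $K$ obstacles. As $C\to\infty$, this ratio is bounded if and only if $K=O(C/\log C)$.*

*Proof.* Theorem 2 gives the lower bound. Since $X_{\min}\ge\max\{|S_<|,C\}$, Theorem 3 gives the upper bound $1+72\,\Phi/C$. A bounded ratio requires $K=O(C)$, and in that range $\log(2C^2/K)=\Theta(\log C)$. ∎

## 5 A Deterministic Strategy

If the shift $a$ is fixed, a single obstacle on a line of high rank can cause a long detour. Our deterministic strategy also uses Reach, but with a preference rule that corrects deviations separately at every scale.

### 5.1 Preferences from counters

Put $m=\lfloor\log_2F\rfloor+1$ and $M=2m$. Divide each call path into *rounds* of $M$ steps. *Time* $t$ refers to its cell of level $Mt$. The path carries integer counters $d_0,\dots,d_{m-1}$, all zero at time $0$. Each call computes them from its own call path.

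At the start of a round, put
$$u=-\sum_j\operatorname{sgn}(d_j)\in[-m,m].$$
The first $m+u$ steps of the round prefer to increase $x$, and the other $m-u$ steps prefer to increase $y$. Write the actual increase in $x$ over the round as $m+u+e$. Then $|e|$ is at most the number of deviations in the round.

When the round ends at time $t$, update the counters as follows.

1. Move every nonzero counter one unit toward zero.
2. Add $e$ to $d_0$.
3. For $j=1,2,\dots$, as long as $2^j$ divides $t$, round $d_{j-1}$ toward zero to a multiple of $2^j$. Subtract this multiple from $d_{j-1}$ and add it to $d_j$. We call this the *carry into* $d_j$.

Preferences are needed only up to level $F$. Hence $t<2^m$, and step 3 involves only existing counters.

After the update at time $t$, the following hold, where $x$ is the first coordinate of the current cell:
$$x=mt+\sum_jd_j,\tag{3}$$
$$d_j\equiv-t\operatorname{sgn}(d_j)\pmod{2^j},\tag{4}$$
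$$|d_j|\le2^j\quad\text{if }2^{j+1}\text{ divides }t.\tag{5}$$

For (3), an update changes the sum of the counters by $u+e$. For (4), step 1 preserves the congruence as $t$ increases. Every other change to $d_j$ is by a multiple of $2^j$ and occurs when $2^j$ divides $t$. At such a time, (4) says only that $2^j$ divides $d_j$. For (5), the case $t=0$ is trivial. Otherwise the carry into $d_{j+1}$ leaves $|d_j|<2^{j+1}$, and $2^j$ divides $d_j$.

**Lemma 6** (Recent deviations). *If $d_j\ne0$ at time $t$, then the call path has at least $2^j$ deviations between times $\max\{0,t-3\cdot2^j\}$ and $t$.*

*Proof.* Say that $d_0$ *receives input* when $e\ne0$. For $j\ge1$, say that $d_j$ receives input when the carry into it is nonzero. Input to $d_j$ occurs only at positive multiples of $2^j$, so $t\ge2^j$.

Let $t_0$ be the largest multiple of $2^{j+1}$ with $t_0\le t-2^j$. Then $t_0>t-3\cdot2^j$, and $|d_j|\le2^j$ at time $t_0$ by (5). Without later input, step 1 would make $d_j$ zero by time $t$. So $d_j$ receives input at some time $t_1$ with $t_0+2^j\le t_1\le t$. For $j=0$, this already gives a deviation.

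For $j\ge1$, consider $\Delta=\sum_{i<j}|d_i|$. At time $t_1-2^j$, (5) gives $\Delta<2^j$. In each of the next $2^j$ updates, step 1 reduces $\Delta$ by at least one unless it is zero. Step 2 increases it by at most $|e|$, and carries among these counters do not increase it.

Just before the carry into $d_j$ at time $t_1$, the value of $\Delta$ is therefore at most the sum of $|e|$ over these $2^j$ rounds. That carry is nonzero, so $\Delta\ge2^j$. ∎

### 5.2 Expansion count

**Theorem 4** (Deterministic upper bound). *The strategy $\tau$ with counter preferences is deterministic and online. On every instance with optimal cost $C$ and at most $K$ obstacles,*
$$Y_\tau=O\bigl((C+K)\log^4(2C)\bigr).$$

*Proof.* The preferences depend only on $F$ and the call path, so the strategy is deterministic and online. Let $P\le4(C+1+K)$ be the number of border edges. Distances in this proof are in the maximum norm.

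Consider a selected cell $v\in W$ of level $Mt+b$, where $0\le b<M$. Suppose first that the last $b$ steps of its call path include a deviation. By (2), $v$ is within distance $M$ of a cell outside $W$, and hence of a border edge. There are $O(PM^2)$ such cells.

Suppose next that these steps include no deviation and that all counters are zero at time $t$. By (3), the first coordinate of $v$ is $mt+\min\{b,m\}$. There is at most one such cell per level, so there are at most $C+1$ in total.

It remains to count the cells with no deviation in the last $b$ steps and some nonzero counter at time $t$. Let $j$ be the least index with $d_j\ne0$. We show that such a cell lies both in a sparse set and near many border edges.

*Sparse sets.* For $0\le i<m$, define a set $L_i$ as follows. A cell $(x,y)$ of level $Mt+b$ belongs to $L_i$ if
$$x\equiv(m+u)t+\min\{b,m+u\}\pmod{2^i}$$
for some integer $u\in[-m,m]$. On each level, $L_i$ consists of at most $M+1$ residue classes of $x$. By (3), (4), and the choice of $j$, we have $v\in L_i$ for all $i\le j$.

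*Nearby border edges.* Put $\rho_i=4M2^i$. Call a cell *$i$-heavy* if the square of radius $\rho_i$ around it contains at least $2^{i-1}$ border edges. We claim that $v$ is $i$-heavy for some $i\le j$.

Let $\Gamma$ be the connected component of $W$ containing $v$, and let $\lambda-1$ be the greatest distance from $v$ to a cell of $\Gamma$. Then $\Gamma$ meets at least $\lambda$ rows or at least $\lambda$ columns. Each of them contains a border edge within distance $\lambda$ of $v$. If $\lambda<2^j$, the claim follows with $i=\lfloor\log_2\lambda\rfloor$.

Suppose that $\lambda\ge2^j$. Consider the square of radius $\rho_j$ around $v$, and call its rows and columns *lines*. A path in $\Gamma$ from $v$, stopped when it first reaches distance $2^j-1$, shows that at least $2^j$ lines meet $W$.

By Lemma 6, the last $(3\cdot2^j+1)M\le\rho_j$ steps of the call path contain at least $2^j$ deviations. At least half of them have the same preferred direction. Their preferred cells lie in the square and, by (2), outside $W$. These cells also lie on a translate of the monotone call path, so each successive one occupies a new row or a new column. Hence at least $2^{j-1}$ lines meet the complement of $W$.

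Suppose that fewer than $2^{j-1}$ lines contain a border edge. Then some line lies entirely in $W$, and another lies entirely outside $W$. These two lines are disjoint and therefore parallel. All $2\rho_j+1$ perpendicular lines then contain a border edge, which is a contradiction. Thus $v$ is $j$-heavy, and the claim holds.

*Counting.* Fix $i$ and tile the plane with squares of side $\rho_i$. If a tile contains an $i$-heavy cell, then the $3\times3$ block of tiles around it contains at least $2^{i-1}$ border edges. Each border edge lies in at most nine blocks, so there are at most $18P/2^i$ such tiles.

A tile meets fewer than $2\rho_i$ levels. On each level it contains at most $(M+1)\rho_i/2^i$ cells of $L_i$. It therefore contains $O(M^32^i)$ cells of $L_i$, and $L_i$ has $O(PM^3)$ cells that are $i$-heavy.

Summing over $i<m$ gives $O(PM^4)$. Since $M=O(\log(2C))$, adding the first two cases and summing over the four quadrants proves the theorem. ∎

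## 6 Related Work

**A\* tie-breaking.** The closest work is Fukunaga (2026), whose search conventions, grid example, and local perfection condition motivate our question. His minimum expansion count allows instance-specific information, as does the optimal rule of Corrêa et al. (2018). Corollary 1 measures the cost of lacking this information on Manhattan grids.

**Steiner arborescences.** The harmonic sum in Lemma 2 reflects the known fact that monotone paths to $n$ points on a diagonal have total length $\Omega(n\log n)$; see Rao et al. (1992) on rectilinear Steiner arborescences. Kantor and Kutten (2015) determine the competitive ratio of the online arborescence problem. There the terminals are supplied to the algorithm, and there are no obstacles. In our setting, a path built to inspect one obstacle can itself be blocked by others.

**Routing and lazy search.** Angel et al. (2004) study probes restricted to already reached vertices under random faults. Rührup and Schindelhauer (2006) bound routing traffic in a faulty mesh in terms of distance and obstacle perimeter. Bergé et al. (2026) use wall following for the Canadian Traveller Problem on grids. These methods need not return an exactly shortest path. Reach resembles lazy shortest-path search with forward edge selection (Dellin and Srinivasa, 2016), for which Haghtalab et al. (2017) prove query bounds under independent edge failures. Our bounds hold for every placement of obstacles.

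**Techniques.** The exponential delays in Theorem 1 are the standard representation of random growth (Richardson, 1973). The averaging in Lemma 2 is Yao's principle (Yao, 1977). Dyadic preferences draw on recursive low-stretch trees in grids (Alon et al., 1995) and on randomly shifted dissections (Arora, 1998). Correcting faults scale by scale, as in Section 5, is an idea familiar from Gács (1986).

## 7 Discussion and Conclusions

On four-neighbor unit-cost Manhattan grids with at most $K$ obstacles, $1\le K\le C^2$, the optimal worst-case expected number of final-plateau expansions for online tie-breaking is $\Theta(C+K\log(2C^2/K))$. With $C/2$ obstacles, all nine standard strategies can lose a factor $\Omega(C)$ on the same instance. A factor $\Theta(\log C)$ of this loss is unavoidable, and the rest can be removed by tie-breaking alone.

The upper bounds concern expansions, which represent access to the unknown map. Reach may also examine $O(C^2)$ coordinates per layer without expanding them, so we do not claim the same bounds for running time. Reducing this overhead is one direction for future work.

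We also have not determined the exact deterministic bound. For $K=\Theta(C)$, Theorems 2 and 4 place the best deterministic ratio between $\Omega(\log C)$ and $O(\log^4C)$.

## References

- N. Alon, R. M. Karp, D. Peleg, and D. West (1995). A graph-theoretic game and its application to the $k$-server problem. *SIAM Journal on Computing* 24.
- O. Angel, I. Benjamini, E. Ofek, and U. Wieder (2004). Routing complexity of faulty networks. arXiv:math/0407185.
- S. Arora (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM* 45.
- M. Asai and A. Fukunaga (2017). Tie-breaking strategies for cost-optimal best first search. *Journal of Artificial Intelligence Research* 58.
- P. Bergé, V. Chernyshev, M. Marin, A. Pyrko, and L. Salaün (2026). Tight asymptotic competitive ratio for the Canadian Traveller Problem on unit-weighted grids. arXiv:2610.13712.
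- A. B. Corrêa, A. G. Pereira, and M. Ritt (2018). Analyzing tie-breaking strategies for the A\* algorithm. *IJCAI*.
- R. Dechter and J. Pearl (1985). Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM* 32.
- C. M. Dellin and S. S. Srinivasa (2016). A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. *ICAPS*.
- A. Fukunaga (2026). Expansion counts under standard A\* tie-breaking strategies on the final plateau. arXiv:2609.23293.
- P. Gács (1986). Reliable computation with cellular automata. *Journal of Computer and System Sciences* 32.
- N. Haghtalab, S. Mackenzie, A. D. Procaccia, O. Salzman, and S. S. Srinivasa (2017). The provable virtue of laziness in motion planning. arXiv:1710.04101.
- P. E. Hart, N. J. Nilsson, and B. Raphael (1968). A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics* 4.
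- E. Kantor and S. Kutten (2015). Optimal competitiveness for the rectilinear Steiner arborescence problem. arXiv:1504.08265.
- S. K. Rao, P. Sadayappan, F. K. Hwang, and P. W. Shor (1992). The rectilinear Steiner arborescence problem. *Algorithmica* 7.
- D. Richardson (1973). Random growth in a tessellation. *Proceedings of the Cambridge Philosophical Society* 74.
- S. Rührup and C. Schindelhauer (2006). Online multi-path routing in a maze. *ISAAC*.
- A. C.-C. Yao (1977). Probabilistic computations: Toward a unified measure of complexity. *FOCS*.
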